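\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Hof}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\transp}{^{\mathsf T}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\graph}{graph}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}

\title{Hoffman duality by a single separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the \emph{Hoffman duality inequality} of Pe\~na, Vera, and Zuluaga. Under a Slater condition, this inequality compares the Hoffman constants of the conic systems
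\[
\begin{array}{r} Ax-b\in S\\ x\in R\end{array}
\qquad\text{and}\qquad
\begin{array}{r} c-A\transp y\in R^*\\ y\in S^*.\end{array}
\]
The proof separates a ball from a cone and then applies the definition of the dual Hoffman constant at the right-hand side zero. It needs no characterization of Hoffman constants, and it covers arbitrary norms and all sublinear mappings with closed graph. We also give direct proofs of the same authors' identities for box-constrained systems and for the chi condition measures.
\end{abstract}

\section{Introduction}

Hoffman's error bound~\cite{Hoff52} says that a point which nearly satisfies a consistent system of linear inequalities is near an exact solution, with a constant of proportionality that does not depend on the right-hand side. This constant governs the linear convergence of feasible descent methods~\cite{LuoT93}, of conditional gradient methods~\cite{BeckS17}, and of first-order methods for linear programming~\cite{ApplHLL23}. Formulas and estimates for it can be found in~\cite{BurkT96,GuleHR95,KlatT95,PenaVZ21}.

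Pe\~na, Vera, and Zuluaga~\cite{PenaVZ23} discovered how Hoffman constants behave under duality. Their main theorem~\cite[Theorem 2]{PenaVZ23} bounds the norm of a polyhedral sublinear mapping by the Hoffman constant of its adjoint. Their proof, the only earlier one that we know, rests on a substantial result of~\cite{PenaVZ21}: the Hoffman constant of a polyhedral mapping is the largest norm among the mappings defined by the tangent cones to its graph. They pick a right-hand side at which the norm is attained, obtain a primal-dual optimal pair from Sion's minimax theorem and linear programming duality, and estimate the norm associated with the tangent cone at the dual solution. The statement itself involves no tangent cones, which raises the following question.

\begin{quote}
Can the Hoffman duality inequality be read off from the definition of the Hoffman constant?
\end{quote}

We show that it can (Theorem~\ref{thm.main}). If the primal system has no short solution, then a separating hyperplane provides a point in the graph of the adjoint. The Hoffman bound for the adjoint moves this point to a solution of the \emph{homogeneous} dual system, and that solution certifies that the primal system has no solution at all. This last step removes the need for the tangent cone characterization, and with it the need for polyhedrality. One separation replaces the extremal right-hand side, the minimax theorem, and the optimal pair.

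The individual ingredients are classical. Separation underlies Borwein's norm duality for convex processes~\cite{Borw86}, which covers the first inequality of Theorem~\ref{thm.main} for mappings defined on the whole space. Convex duality has long been used to compute error bound constants, for instance by Burke and Tseng~\cite{BurkT96} and by Zheng and Ng~\cite{ZhenN07}. The additive correction that ends our proof goes back to Robinson~\cite{Robi72}. It also appears in Pe\~na's study of Hoffman constants of homogeneous systems~\cite[Proposition 1]{Pena23}.

\subsection{Overview of main results}

Fix arbitrary norms $\|\cdot\|$ on $\R^n$ and $\R^m$, and write $\|\cdot\|^*$ for their duals. For $A\in\R^{m\times n}$ and polyhedra $R\subseteq\R^n$, $S\subseteq\R^m$, we follow~\cite{PenaVZ23} and put
\[
P_{A,R,S}(b):=\{x\in R: Ax-b\in S\}.
\]
The Hoffman constant $\Hof(P_{A,R,S})$ is the least $H\ge0$ such that
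\[
\dist(x,P_{A,R,S}(b))\le H\cdot\dist(Ax-b,S)
\quad\text{for all } x\in R,\ b\in A(R)-S.
\]
When $R$ and $S$ are cones with dual cones $R^*$ and $S^*$, the dual system has the solution mapping
\[
P_{A\transp,S^*,-R^*}(c)=\{y\in S^*: c-A\transp y\in R^*\},
\]
whose Hoffman constant is measured in the dual norms.

Section~\ref{sec.ineq} proves the Hoffman duality inequality (Theorem~\ref{thm.main}) and deduces that a system satisfying the Slater condition has a Hoffman constant no larger than that of its dual (Corollary~\ref{cor.slater}). This recovers~\cite[Theorem 2 and Corollary 1]{PenaVZ23} in full.

The other two duality theorems of~\cite{PenaVZ23} were also derived from the tangent cone characterization, and Section~\ref{sec.box} shows that they do not need it either. For a box $\B$ and a linear subspace $L$ we prove that $\Hof(P_{A,\B,L})=\Hof(P_{A\transp,L^\perp,-\B})$ (Theorem~\ref{thm.box}). We then identify the chi condition measures as constants of this kind (Theorem~\ref{thm.chi}).

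\section{Hoffman duality inequality}\label{sec.ineq}

We begin with the three definitions that enter the theorem. Consider a set-valued mapping $\Phi:\R^p\rightrightarrows\R^q$ between normed spaces. Assume that $\graph(\Phi):=\{(u,v):v\in\Phi(u)\}$ is closed, and write $\dom(\Phi):=\{u:\Phi(u)\neq\emptyset\}$. Below, a least constant is understood to be $+\infty$ if no finite constant works.

The \emph{Hoffman constant} $\Hof(\Phi)$ is the least $H\ge0$ such that $\dist(v,\Phi(u'))\le H\cdot\dist(u',\Phi^{-1}(v))$ whenever $\Phi(u')$ and $\Phi^{-1}(v)$ are nonempty. Since $\Phi(u')$ is closed, this requirement reads
\begin{equation}\label{eq.hoffman}
v\in\Phi(u),\ u'\in\dom(\Phi)
\quad\Longrightarrow\quad
\|v'-v\|\le H\|u'-u\|\ \text{ for some } v'\in\Phi(u').
\end{equation}
For $\Phi=P_{A,R,S}$ this is the constant defined earlier, because $\Phi^{-1}(x)=Ax-S$ for $x\in R$.

The mapping $\Phi$ is \emph{sublinear} if its graph is a convex cone containing the origin. Its \emph{norm}~\cite{Robi72} is then
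\[
\|\Phi\|:=\sup_{u\in\dom(\Phi),\ \|u\|\le1}\ \min_{v\in\Phi(u)}\|v\|,
\]
and its \emph{upper adjoint} $\Phi^*:\R^q\rightrightarrows\R^p$ is given by
\begin{equation}\label{eq.adjoint}
z\in\Phi^*(w)\quad\Longleftrightarrow\quad
\ip{z}{u}\le\ip{w}{v}\ \text{ for all }(u,v)\in\graph(\Phi).
\end{equation}
The adjoint is again sublinear with closed graph, and it is measured in the dual norms.

\begin{example}\label{ex.adjoint}
Let $R$ and $S$ be polyhedral cones. The graph of $P_{A,R,S}$ is the polyhedral cone $\{(Ax-s,x):x\in R,\ s\in S\}$. The inequality $\ip{y}{Ax-s}\le\ip{c}{x}$ holds for all $x\in R$ and $s\in S$ exactly when $c-A\transp y\in R^*$ and $y\in S^*$. Hence $(P_{A,R,S})^*=P_{A\transp,S^*,-R^*}$.
\end{example}

Our only tool is the separation theorem~\cite[Corollary 11.4.2]{Rock70}, in the following form: \emph{if a nonempty compact convex set is disjoint from a closed convex cone, then some linear functional is positive on the set and nonpositive on the cone.}

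\begin{theorem}[Hoffman duality inequality]\label{thm.main}
Every sublinear mapping $\Phi:\R^p\rightrightarrows\R^q$ with closed graph, and in particular every polyhedral one, satisfies
\[
\|\Phi\|\le\Hof(\Phi^*).
\]
When $\dom(\Phi)$ is a linear subspace, it also satisfies $\Hof(\Phi)\le\Hof(\Phi^*)$.
\end{theorem}

\begin{proof}
We may assume that $H:=\Hof(\Phi^*)$ is finite. Fix $u\in\dom(\Phi)$ and suppose that $\Phi(u)$ has no element of norm at most $H\|u\|$. Then the compact convex set $\{(u,v):\|v\|\le H\|u\|\}$ misses $\graph(\Phi)$. So some functional $(u',v')\mapsto\ip{z}{u'}-\ip{w}{v'}$ is nonpositive on the graph and positive on this set, that is,
\[
z\in\Phi^*(w)\qquad\text{and}\qquad \ip{z}{u}>H\|w\|^*\|u\|.
\]
Since $0\in\dom(\Phi^*)$, property~\eqref{eq.hoffman} of $\Phi^*$ gives $z_0\in\Phi^*(0)$ with $\|z-z_0\|^*\le H\|w\|^*$. Therefore
\[
\ip{z_0}{u}\ \ge\ \ip{z}{u}-H\|w\|^*\|u\|\ >\ 0.
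\]
But $z_0\in\Phi^*(0)$ and $u\in\dom(\Phi)$ force $\ip{z_0}{u}\le0$ by~\eqref{eq.adjoint}. This contradiction proves $\|\Phi\|\le H$.

Now let $\dom(\Phi)$ be a linear subspace, and take $v\in\Phi(u)$ and $u'\in\dom(\Phi)$. Then $u'-u\in\dom(\Phi)$, so the first part gives $d\in\Phi(u'-u)$ with $\|d\|\le H\|u'-u\|$. By sublinearity $v+d\in\Phi(u')$, which verifies~\eqref{eq.hoffman}.
\end{proof}

The argument also locates the slack in the inequality, although nothing below depends on this. Let $\Hof_0(\Phi^*)$ be the least $H\ge0$ such that every $z\in\Phi^*(w)$ lies within distance $H\|w\|^*$ of $\Phi^*(0)$. This is the analogue for $\Phi^*$ of the homogeneous Hoffman constant of~\cite{Pena23}. The proof used only this constant, and in fact
\begin{equation}\label{eq.exact}
\|\Phi\|=\Hof_0(\Phi^*).
\end{equation}
For the remaining inequality, let $N:=\|\Phi\|<\infty$ and $z\in\Phi^*(w)$. By~\eqref{eq.adjoint}, the bound $\ip{z}{u}\le N\|w\|^*\|u\|$ holds on $\dom(\Phi)$. It therefore holds on the closure of $\dom(\Phi)$, which by the bipolar theorem is the polar cone of $\Phi^*(0)$. So no functional is nonpositive on $\Phi^*(0)$ and positive on the closed ball of radius $N\|w\|^*$ about $z$, and this ball must meet $\Phi^*(0)$. We regard~\eqref{eq.exact} as a variant of the dual formulas in~\cite{Borw86,ZhenN07}. An estimate of the type just proved appears in~\cite[Proposition 2]{Pena23}.

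\medskip

We now return to the primal and dual feasibility problems.

\begin{corollary}\label{cor.slater}
Let $A\in\R^{m\times n}$, and let $R\subseteq\R^n$ and $S\subseteq\R^m$ be polyhedral cones.
\begin{enumerate}
\item[(a)] If some $x\in\ri(R)$ has $Ax\in\ri(S)$, then $\Hof(P_{A,R,S})\le\Hof(P_{A\transp,S^*,-R^*})$.
\item[(b)] If some $y\in\ri(S^*)$ has $-A\transp y\in\ri(R^*)$, then $\Hof(P_{A\transp,S^*,-R^*})\le\Hof(P_{A,R,S})$.
\end{enumerate}
Here $\ri$ denotes the relative interior.
\end{corollary}

\begin{proof}
(a) As in~\cite{PenaVZ23}, the Slater point $\bar x$ serves to make the domain a subspace. Given $x\in R$ and $s\in S$, we have $t\bar x-x\in R$ and $tA\bar x-s\in S$ for large $t$. Hence
\[
-(Ax-s)=A(t\bar x-x)-(tA\bar x-s)\in A(R)-S.
\]
So the convex cone $\dom(P_{A,R,S})=A(R)-S$ is a linear subspace. Now apply Theorem~\ref{thm.main} and Example~\ref{ex.adjoint}.

(b) Part (a) for the triple $(-A\transp,S^*,R^*)$ and the dual norms gives $\Hof(P_{-A\transp,S^*,R^*})\le\Hof(P_{-A,R,-S})$. These two mappings are $c\mapsto P_{A\transp,S^*,-R^*}(-c)$ and $b\mapsto P_{A,R,S}(-b)$, and a sign change of the argument does not affect~\eqref{eq.hoffman}.
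\end{proof}

\section{Box-constrained feasibility problems}\label{sec.box}

Throughout this section $A\in\R^{m\times n}$, $L\subseteq\R^m$ is a linear subspace, and $\B=\{x\in\R^n:\alpha\le x\le\beta\}$, where $\alpha_i<\beta_i$ for all $i$. We abbreviate
\begin{align*}
\Phi(b)&:=P_{A,\B,L}(b)=\{x\in\B: Ax-b\in L\},\\
\Psi(c)&:=P_{A\transp,L^\perp,-\B}(c)=\{y\in L^\perp: c-A\transp y\in\B\},
\end{align*}
and measure $\Psi$ in the dual norms. Both Hoffman constants are finite by~\cite{Hoff52}. The next statement is~\cite[Theorem 3]{PenaVZ23}.

\begin{theorem}\label{thm.box}
For any norms on $\R^n$ and $\R^m$, we have $\Hof(P_{A,\B,L})=\Hof(P_{A\transp,L^\perp,-\B})$.
\end{theorem}

We borrow from~\cite{PenaVZ23} the idea of comparing the box with the $2^n$ closed orthants of $\R^n$. For an orthant $Q$, let $\Phi_Q$ and $\Psi_Q$ be the sublinear mappings obtained by putting $Q$ in place of $\B$. Since $Q^*=Q$, Example~\ref{ex.adjoint} gives
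\begin{equation}\label{eq.weak}
x\in\Phi_Q(b),\ y\in\Psi_Q(c)\quad\Longrightarrow\quad\ip{y}{b}\le\ip{c}{x}.
\end{equation}

\begin{lemma}\label{lem.vertex}
Every orthant $Q$ satisfies $\|\Phi_Q\|\le\Hof(\Phi)$ and, in the dual norms, $\|\Psi_Q\|^*\le\Hof(\Psi)$.
\end{lemma}

\begin{proof}
Let $a$ be the vertex of $\B$ with $\B-a\subseteq Q$. If $x\in\Phi_Q(b)$, then $a+tx\in\Phi(Aa+tb)$ for some small $t>0$. Since $a\in\Phi(Aa)$, property~\eqref{eq.hoffman} gives a point $a+t\hat x\in\Phi(Aa+tb)$ with $\|\hat x\|\le\Hof(\Phi)\|b\|$, and then $\hat x\in\Phi_Q(b)$.

Likewise, if $y\in\Psi_Q(c)$, then $ty\in\Psi(a+tc)$ for some small $t>0$. Since $0\in\Psi(a)$, there is a point $t\hat y\in\Psi(a+tc)$ with $\|\hat y\|^*\le\Hof(\Psi)\|c\|^*$, and then $\hat y\in\Psi_Q(c)$.
\end{proof}

The rest follows a familiar pattern in proofs of Hoffman's bound (see, e.g., \cite{GuleHR95,KlatT95}): take a nearest feasible point and exchange its multiplier for a short one. We use the usual optimality condition~\cite[Theorem 27.4]{Rock70}. If $x'$ is a point of a convex set nearest to $x$, then $x'$ minimizes over that set a functional $\ip{c}{\cdot}$ with $\|c\|^*\le1$ and $\ip{c}{x'-x}=\|x'-x\|$.

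Call $s\in\R^n$ \emph{inward at} $x'\in\B$ if $s_i>0$ only when $x'_i=\alpha_i$, and $s_i<0$ only when $x'_i=\beta_i$. In that case, for each $x\in\B$ the vectors $s$ and $x-x'$ lie in a common orthant.

\begin{proof}[Proof of Theorem~\ref{thm.box}]
Let $x\in\Phi(b)$ and $b'\in\dom(\Phi)$. Let $x'$ be a point of $\Phi(b')$ nearest to $x$, and choose $c$ as above. The optimality conditions of linear programming give $c=A\transp y+s$ with $y\in L^\perp$ and $s$ inward at $x'$. Let $Q$ be an orthant containing $s$ and $x-x'$, so that $y\in\Psi_Q(c)$ and $x-x'\in\Phi_Q(b-b')$. By Lemma~\ref{lem.vertex} there is $\hat y\in\Psi_Q(c)$ with $\|\hat y\|^*\le\Hof(\Psi)$, and~\eqref{eq.weak} yields
\[
\|x'-x\|=\ip{c}{x'-x}\le\ip{\hat y}{b'-b}\le\Hof(\Psi)\|b'-b\|.
\]
Thus $\Hof(\Phi)\le\Hof(\Psi)$.

Conversely, let $y\in\Psi(c)$ and $c'\in\dom(\Psi)$, and let $y'$ be a point of $\Psi(c')$ nearest to $y$. Put $s:=c-A\transp y\in\B$ and $s':=c'-A\transp y'\in\B$. The point $y'$ maximizes over $\Psi(c')$ a functional $\ip{\cdot}{b}$ with $\|b\|\le1$ and $\ip{y-y'}{b}=\|y-y'\|^*$. The optimality conditions now give $Ax-b\in L$ for some $x$ inward at $s'$. Let $Q$ be an orthant containing $x$ and $s-s'$, so that $x\in\Phi_Q(b)$ and $y-y'\in\Psi_Q(c-c')$. By Lemma~\ref{lem.vertex} there is $\hat x\in\Phi_Q(b)$ with $\|\hat x\|\le\Hof(\Phi)$, and~\eqref{eq.weak} yields
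\[
\|y-y'\|^*=\ip{y-y'}{b}\le\ip{c-c'}{\hat x}\le\Hof(\Phi)\|c-c'\|^*.
\]
Thus $\Hof(\Psi)\le\Hof(\Phi)$.
\end{proof}

We finish with the chi condition measures. From here on all norms are Euclidean, $A$ has full row rank, and $\mathscr D$ is the set of $n\times n$ diagonal matrices with positive diagonal. Following~\cite{Stew89}, set
\[
\chi(A):=\sup_{D\in\mathscr D}\|(ADA\transp)^{-1}AD\|,
\qquad
\overline\chi(A):=\sup_{D\in\mathscr D}\|A\transp(ADA\transp)^{-1}AD\|.
\]
The next statement is~\cite[Theorem 4]{PenaVZ23}, which builds on~\cite{PenaVZ19}. Those papers compare two formulas that range over the nonsingular submatrices of $A$, one for $\chi(A)$~\cite{Fors96} and one for the Hoffman constant~\cite{KlatT95}. We use instead the fact, already exploited by Stewart~\cite{Stew89}, that positive diagonal scaling preserves signs.

\begin{theorem}\label{thm.chi}
Let $L_A:=\ker(A)$ and let $I_n$ be the identity matrix. Then
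\begin{align}
\Hof(P_{A,\B,\{0\}})&=\Hof(P_{A\transp,\R^m,-\B})=\chi(A),\label{eq.chi}\\
\Hof(P_{I_n,\B,L_A})&=\Hof(P_{I_n,L_A^\perp,-\B})=\overline\chi(A).\label{eq.chibar}
\end{align}
\end{theorem}

\begin{proof}
The first equality in each line is Theorem~\ref{thm.box}. Take $L=\{0\}$. The transpose of $(ADA\transp)^{-1}AD$ sends $b$ to the unique solution of $Ax=b$ of the form $x=DA\transp y$. Hence $\chi(A)$ is the least constant $C$ such that
\begin{equation}\label{eq.scaled}
\|x\|\le C\|Ax\|\quad\text{whenever } x=DA\transp y,\ D\in\mathscr D,\ y\in\R^m.
\end{equation}

Take such an $x$ and an orthant $Q$ containing it. For large $t$ we have $-x+tA\transp y=(tD^{-1}-I_n)x\in Q$, so $\Psi_Q(-x)$ is nonempty. Lemma~\ref{lem.vertex} gives $\hat y\in\Psi_Q(-x)$ with $\|\hat y\|\le\Hof(\Psi)\|x\|$. Since $x\in\Phi_Q(Ax)$, inequality~\eqref{eq.weak} yields
\[
\|x\|^2\le-\ip{\hat y}{Ax}\le\Hof(\Psi)\|x\|\|Ax\|.
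\]
Thus $\chi(A)\le\Hof(\Psi)$.

Next let $x\in\Phi(b)$ and $b'\in\dom(\Phi)$, and let $x'$ be the projection of $x$ onto $\Phi(b')$. Then $d:=x'-x$ equals $A\transp y+s$ for some $y$ and some $s$ inward at $x'$. As $s_id_i\le0$, we get $d_i(A\transp y)_i\ge d_i^2$ for every $i$. So $d=DA\transp y$ for a diagonal matrix $D$ with nonnegative entries. By continuity~\eqref{eq.scaled} extends to such matrices, and hence $\|d\|\le\chi(A)\|Ad\|=\chi(A)\|b'-b\|$. Thus $\Hof(\Phi)\le\chi(A)$, which completes the proof of~\eqref{eq.chi}.

Neither $L_A$ nor $\overline\chi(A)$ changes when $A$ is multiplied on the left by a nonsingular matrix. For~\eqref{eq.chibar} we may therefore assume that $A$ has orthonormal rows. Then $A\transp$ is an isometry of $\R^m$ onto $L_A^\perp$, so $\overline\chi(A)=\chi(A)$. This isometry carries $P_{A\transp,\R^m,-\B}(c)$ onto $P_{I_n,L_A^\perp,-\B}(c)$ for every $c$. The two mappings thus have the same Hoffman constant, and~\eqref{eq.chibar} follows from~\eqref{eq.chi}.
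\end{proof}

\section{Conclusions}

The Hoffman duality inequality of~\cite{PenaVZ23} follows from one separation and one use of the dual error bound, and it holds for every sublinear mapping with closed graph. The dual error bound is needed only at the right-hand side zero. By~\eqref{eq.exact}, the gap in $\|\Phi\|\le\Hof(\Phi^*)$ is exactly the gap between the homogeneous and the global Hoffman constants of $\Phi^*$. The identities for box-constrained systems and for the chi measures can likewise be proved from the definitions, using the optimality conditions for a nearest point.

\end{document}
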